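# The Optimal Ratio for Maximizing Nonnegative Weakly Monotonic Set Functions with Sublinearly Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Du, Xu and Yang introduced non-negative weakly-monotone set functions and a submodularity ratio for them. When this ratio is at least $\gamma\in(0,1]$, their double greedy algorithms approximate the unconstrained maximum within $\gamma/(\gamma+2)$, or $\gamma/(\gamma+1)$ with randomization, using $O(n)$ value queries. We show that, for every fixed $\gamma$, the approximation threshold of randomized algorithms with $o(n)$ queries is exactly
$$r(\gamma)=\frac{c\gamma}{1+c\gamma},\qquad c=\frac{1+\sqrt{5+4\gamma}}2 .$$
For fixed $\epsilon>0$, constantly many non-adaptive queries achieve $r(\gamma)-\epsilon$, while $r(\gamma)+\epsilon$ requires $\Omega(n)$ queries. The order $n$ is tight, because a deterministic algorithm achieves the larger ratio $1-(1+\gamma)^{-2}$, up to $\epsilon$, with $O_\epsilon(n)$ queries. Improving this last ratio by $\gamma^3$ requires exponentially many queries.

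**Keywords:** Non-submodular optimization · Unconstrained · Submodularity ratio · Query complexity

## 1 Introduction

Let $N$ be a set of $n$ elements, and write $f(e\mid S)=f(S+e)-f(S)$ for the marginal value of $e\notin S$. A set function $f$ is submodular if
$$f(e\mid S)\ge f(e\mid T)\qquad\text{whenever } S\subseteq T\subseteq N-e,$$
and monotone if no marginal value is negative. Maximizing a non-negative submodular function without constraints generalizes the maximum cut and maximum directed cut problems.

For this problem, Feige et al. [8] showed that a random set is a $1/4$-approximation and that $1/2+\epsilon$ requires exponentially many value queries. Buchbinder et al. [1] reached $1/2$ with the double greedy algorithm. Chen et al. [2] and Ene et al. [7] obtained $1/2-\epsilon$ in constantly many parallel rounds, and Graur et al. [10] obtained $\sqrt2-1$ by querying the prefixes of one random permutation. Li et al. [11] proved that $1/4+\epsilon$ requires $\Omega(n/\log n)$ queries. Peng and Rubinstein [12] proved an $\widetilde\Omega(n)$ bound under a cardinality constraint.

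Objectives that are not submodular can be handled through the submodularity ratio of Das and Kempe [6] or the generic ratio of Gong et al. [9]. Both concern monotone functions. Santiago and Yoshida [14] studied non-monotone versions under a cardinality constraint.

Cui et al. [4] proposed weakly-monotone functions to model benefits that grow until a market is saturated and then decline. They defined a ratio $\widehat\gamma$ for this class, proved that deterministic double greedy achieves $\widehat\gamma/(\widehat\gamma+2)$ with $2n+2$ queries, and asked for parallel algorithms. Their journal article [5] gives a randomized $\widehat\gamma/(\widehat\gamma+1)$-approximation, the best published guarantee that we know.

**Our Results.** We use the definitions of [4], assume $\widehat\gamma\ge\gamma$, and fix $\gamma\in(0,1]$ and $\epsilon>0$.

- The best of $2^{\mathrm{poly}(1/\epsilon)}$ random sets is an $(r(\gamma)-\epsilon)$-approximation in expectation (Theorem 1). This takes one round of queries.
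- Every randomized $(r(\gamma)+\epsilon)$-approximation makes $\Omega(n)$ queries, even if it is adaptive and may output a set that it never queried (Theorem 2).
- Exceeding $\gamma(2-\gamma)/(1+\gamma-\gamma^2)$ by $\epsilon$ requires $e^{\Omega(n)}$ queries (Theorem 3).
- A deterministic algorithm achieves $1-(1+\gamma)^{-2}-\epsilon$ with $2^{\mathrm{poly}(1/\epsilon)}n$ queries (Theorem 4).

The first two results match for every $\gamma$. The last two leave a gap smaller than $\gamma^3$. The table gives rounded values, with $\epsilon$ omitted.

| | $\gamma=0.1$ | $\gamma=0.5$ | $\gamma=1$ |
|---|---|---|---|
| Deterministic, $O(n)$ queries [4] | 0.0476 | 0.2000 | 1/3 |
| Randomized double greedy [5] | 0.0909 | 0.3333 | 1/2 |
| Threshold for $o(n)$ queries | 0.1425 | 0.4768 | 2/3 |
| Deterministic, $O(n)$ queries (Theorem 4) | 0.1736 | 0.5556 | 3/4 |
| Upper bound for $e^{o(n)}$ queries | 0.1743 | 0.6000 | 1 |

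Both algorithms are analyzed through the comparison set $(O\cup X)\cap Y$ of [1], where $O$ is optimal. The new ingredient is to schedule the changes of $X$ and $Y$ so that this set follows the boundary on which the marginal values change sign. The idea of first bounding the sum of the marginal values, and then advancing in batches, comes from [2,7]. The lower bounds hide a random set, as in [8]. Theorem 2 also adds Gaussian noise, a device from lower bounds for adaptive sparse recovery [3,13].

**Organization.** Section 2 gives the definitions and two structural lemmas. Section 3 analyzes random sampling, and Section 4 proves the lower bounds. Section 5 presents the deterministic algorithm. Section 6 lists open questions.

## 2 Preliminaries

We maximize $f:2^N\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$, given an oracle that returns exact values. Query bounds are worst-case bounds. Let $O$ be an optimal set and $OPT=f(O)$. We write $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$, and $a(S)=\sum_{e\in S}a_e$ for a vector $a$.

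**Definition 1. Weakly-monotone [4]:** *Sets of different sizes have different values. Moreover, if $f(e\mid S)<0$ for some $e\notin S$, then $f(T)<f(S)$ for all $T\supsetneq S$.*

**Definition 2. Weakly-monotone submodularity ratio [4]:** *The ratio $\widehat\gamma$ is the largest $\gamma$ such that, for all $S\subseteq T\subseteq N-e$,*
$$f(e\mid S)>0\ \Longrightarrow\ f(e\mid S)\ge\gamma\,|f(e\mid T)|,\tag{1}$$
$$f(e\mid S)<0\ \Longrightarrow\ f(e\mid T)\le\gamma f(e\mid S).\tag{2}$$

For $\gamma\in(0,1]$, let $\mathcal F_\gamma$ be the class of non-negative weakly-monotone functions with $f(\emptyset)=0$ and $\widehat\gamma\ge\gamma$. The constant $c=(1+\sqrt{5+4\gamma})/2$ satisfies $1<c\le2$ and $c(c-1)=1+\gamma$.

*Note 1.* Functions in $\mathcal F_1$ are submodular. Because of the absolute value in (1), submodularity does not imply $\widehat\gamma=1$, contrary to Lemma 1(b) of [4]. Example 1 of that paper is submodular and has $\widehat\gamma=1/2$.

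Let $f\in\mathcal F_\gamma$. All marginal values at a set $S\ne N$ are nonzero and have the same sign. Call $S$ *rising* if they are positive and *falling* otherwise, and call $N$ falling. By (2), supersets of falling sets are falling. Hence $f$ first increases and then decreases along every maximal chain. For $S\subseteq T\subseteq N-e$ we also obtain
$$\gamma f(e\mid T)^+\le f(e\mid S)^+,\qquad \gamma f(e\mid S)^-\le f(e\mid T)^-.\tag{3}$$

**Lemma 1.** *For every $S\subseteq N$ there is $d\in\mathbb R_{\ge0}^N$ with $d(N)\le2\,OPT$ such that $f(V)\ge f(S)-d(V\triangle S)/\gamma$ for all $V\subseteq N$.*

*Proof.* Order $N$ with $S$ first. Let $P_e$ be the set of predecessors of $e$, and put $d_e=|f(e\mid P_e)|$. The total ascent and total descent of this chain are each at most $OPT$, so $d(N)\le 2\,OPT$.

Starting at $S$, insert $V\setminus S$ in increasing order, and then delete $S\setminus V$ in decreasing order. Each $e$ is inserted into a subset of $P_e$, or its deletion leaves a superset of $P_e$. By (3), the step loses at most $d_e/\gamma$. ∎

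A *walk* changes a set one element at a time and touches no element twice. It inserts only when the current set is rising, and deletes only when it is falling.

An *exchange* consists of a deletion that produces a rising set, together with the subsequent insertions until the set is falling again. Only the last exchange of a walk can be unfinished. The deletions that open exchanges are the only steps that decrease $f$.

**Lemma 2.** *Suppose a finished exchange starts at $V$, deletes $o$, and inserts $u_1,\dots,u_s$, where $s\ge1$. Put $V_i=V\cup\{u_1,\dots,u_i\}$, and let $\ell=(f(V)-f(V_s-o))^+$ be its loss. Then*
$$\ell\le\sum_{i=1}^s|f(u_i\mid V_{i-1})|,\qquad (1+\gamma)\,\ell\le f(o\mid V-o).$$

*Proof.* Denote the sum by $D$. Both right-hand sides are positive, so assume $\ell>0$. All $V_i$ are falling, so $f(V_s)=f(V)-D$. Since $V_s-o$ is falling, $f(V_s-o)>f(V_s)$. Thus $\ell\le D$.

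Each $V_{i-1}-o$ is rising, so (1) gives $f(u_i\mid V_{i-1}-o)\ge\gamma|f(u_i\mid V_{i-1})|$. Summing over $i$ yields $\ell\le f(o\mid V-o)-\gamma D\le f(o\mid V-o)-\gamma\ell$. ∎

## 3 The Random-Sampling Algorithm

The algorithm draws sets of random density and keeps the best one. It does not need to know $\gamma$.

**Algorithm 1. Random-Sampling**

> **Input:** an oracle for $f$ and an integer $m$
>
> 1. For $i=1,\dots,m$, draw $p_i$ uniformly from $[0,1]$, and put each element into $T_i$ independently with probability $p_i$.
> 2. Query $T_1,\dots,T_m$ and return one of largest value.

For the analysis, scale $f$ so that $OPT=1$. Give the elements independent uniform times $t_e\in[0,1]$, and let $S_p=\{e:t_e\le p\}$. We first show that this random chain contains a good set with a probability independent of $n$.

**Lemma 3.** *Let $0<\delta\le1/20$ and $M=\max_{2\delta\le p\le1-\delta}f(S_p)$. Then $M\ge r(\gamma)-45\delta$ with probability at least $\pi_\delta=\frac12\delta^{1+8\delta^{-5}}$.*

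*Proof.* We condition on a favorable start, define a walk, and charge its losses to the chain.

*The start.* Expose the set $R_0=\{e:\delta<t_e\le1-\delta\}$ and the times of all elements outside it. Give each $e\in R_0$ the labels
$$a_e=\min_{p\le\delta}f(e\mid S_p)^+,\qquad b_e=\min_{p\ge1-\delta}f(e\mid S_p-e)^-.$$
The expected total ascent of the chain is $\sum_e\int_0^1\mathbb E[f(e\mid S_p-e)^+]\,dp\le1$. Hence $\mathbb E[a(R_0)]\le1/\delta$, and similarly $\mathbb E[b(R_0)]\le1/\delta$. Take $d$ from Lemma 1 for the set $O$. Then $\mathbb E[d(N\setminus R_0)]\le4\delta$. By Markov's inequality, with probability at least $1/2$,
$$a(R_0)+b(R_0)\le8/\delta,\qquad d(N\setminus R_0)\le16\delta.$$

Fix such an outcome. At most $8\delta^{-5}$ elements $o\in R_0\cap O$ have $a_o>\delta^4$. Condition on all of them having $t_o\le2\delta$, an event of probability at least $\delta^{8\delta^{-5}}$. All expectations below are conditional on these choices.

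Start with $X=S_{2\delta}$ and $Y=S_{1-\delta}$. Throughout, let $R=Y\setminus X$ and $V=(O\cup X)\cap Y$. An element of $R_0\setminus O$ lies in $X$ with probability $\delta/(1-2\delta)$. So initially $\mathbb E[d(V\triangle O)]\le19\delta$, and
$$\mathbb E[f(V)]\ge1-19\delta/\gamma.\tag{4}$$
Given $X$, the time order of $R$ is uniformly random.

*The walk.* Repeat the following steps.

1. If $V$ is rising, replace $a_e$ by $\min\{a_e,f(e\mid X)^+\}$ for all $e\in R$. Otherwise replace $b_e$ by $\min\{b_e,f(e\mid Y-e)^-\}$ for all $e\in R$.
2. Put $A=a(R\cap O)$ and $B=b(R\setminus O)$. Stop if $\min\{A,B\}\le\delta$.
3. If $V$ is rising, reveal the earliest element of $R$ and add it to $X$ (a *front step*). Otherwise reveal the latest and remove it from $Y$ (a *back step*).

Given the past, the revealed element is uniform in $R$. The changes of $V$ form a walk. When the process stops, (3) gives $f(X)\ge f(V)-A/\gamma$ and $f(Y)\ge f(V)-B/\gamma$. Therefore $M\ge f(V)-\delta/\gamma$ for the final $V$.

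Before each element is revealed, round $A$ and $B$ up to integer powers of $1+\delta$, and let $\rho$ be the first rounded value divided by the second. Both $A$ and $B$ are nonincreasing and lie in $(\delta,8/\delta]$. So $\rho$ changes at most $2+2\log_{1+\delta}(8/\delta^2)\le\delta^{-3}-1$ times.

Call an exchange *regular* if it is finished and $\rho$ is constant during it. There are at most $\delta^{-3}$ other exchanges. Each loses at most $a_o/\gamma\le\delta^4/\gamma$, where $o$ is the deleted element. If $L$ is the total loss of the regular exchanges, then (4) gives
$$\mathbb E[M]\ge1-\mathbb E[L]-21\delta/\gamma.\tag{5}$$

*The charging.* Freeze the labels of an element when it is revealed. Consider a regular exchange in the notation of Lemma 2, and let $U=\{u_1,\dots,u_s\}$. We claim that
$$a_o\ge\gamma(1+\gamma)\ell,\qquad a(U)\ge\gamma\ell,\qquad b(U)\ge\gamma\ell.\tag{6}$$

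The first bound follows from (3) and Lemma 2. The label $a_{u_i}$ is a marginal value at a subset of the rising set $V_{i-1}-o$, so (1) gives $a_{u_i}\ge\gamma|f(u_i\mid V_{i-1})|$. The labels $b$ were last updated before $o$ left $Y$. Thus $b_{u_i}=f(u_i\mid T)^-$ for some $T\supseteq V_{i-1}$, and (3) gives $b_{u_i}\ge\gamma|f(u_i\mid V_{i-1})|$. Lemma 2 now gives the other two bounds.

The sum of $a_e$ over the front steps is at most the total ascent of $f(X)$, hence at most $M$. Likewise, the sum of $b_e$ over the back steps is at most $M$. At every step, the conditional means of $a_e\mathbf 1[e\in O]$ and $b_e\mathbf 1[e\notin O]$ are $A/|R|$ and $B/|R|$. Their quotient is within a factor $1+\delta$ of $\rho$. Summing over the steps and using (6), we get
$$(1+\delta)\,\mathbb E[M]\ge\mathbb E\sum_{\text{front},\ e\notin O}(a_e+\rho b_e)\ge\gamma\,\mathbb E\sum_{\text{regular}}(1+\rho)\,\ell,$$
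$$(1+\delta)\,\mathbb E[M]\ge\mathbb E\sum_{\text{back},\ e\in O}\frac{a_e}{\rho}\ge\gamma\,\mathbb E\sum_{\text{regular}}\frac{1+\gamma}{\rho}\,\ell.$$

Add these inequalities with weights $c$ and $c-1$. For every $\rho>0$,
$$c(1+\rho)+\frac{(c-1)(1+\gamma)}\rho=c\Big(1+\rho+\frac{(c-1)^2}\rho\Big)\ge c(2c-1).$$
Therefore $(1+\delta)\mathbb E[M]\ge c\gamma\,\mathbb E[L]$. Together with (5), $M\le1$ and $r(\gamma)\le2\gamma$, this gives
$$\mathbb E[M]\ge r(\gamma)(1-22\delta/\gamma)\ge r(\gamma)-44\delta.$$
Since $M\le1$, the event $M\ge r(\gamma)-45\delta$ has conditional probability at least $\delta$. Removing the conditioning proves the lemma. ∎

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is $m=2^{\mathrm{poly}(1/\epsilon)}$ such that, for all $\gamma\in(0,1]$ and $f\in\mathcal F_\gamma$, Algorithm 1 has expected value at least $(r(\gamma)-\epsilon)\,OPT$.*

*Proof.* Let $\delta=\epsilon/50$. We may assume $\gamma\ge\delta$, since otherwise $r(\gamma)<\epsilon$. Let $p^*$ be the first time in $[2\delta,1-\delta]$ with $f(S_{p^*})\ge r(\gamma)-45\delta$. It exists with probability at least $\pi_\delta$. Given the history up to $p^*$, the remaining times are independent and uniform in $(p^*,1]$.

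An independent uniform $p$ lies in $[p^*,p^*+\delta^3]$ with probability $\delta^3$. In that case each element outside $S_{p^*}$ belongs to $S_p$ with probability at most $\delta^2$. By Lemma 1 for $S_{p^*}$ and Markov's inequality, $f(S_p)\ge f(S_{p^*})-4\delta^2/\gamma$ with probability at least $1/2$.

Thus one sample has value at least $r(\gamma)-49\delta$ with probability at least $\pi_\delta\delta^3/2$. For $m=\lceil2\ln(1/\delta)/(\pi_\delta\delta^3)\rceil$, all samples fail with probability at most $\delta$. ∎

## 4 The Query Lower Bounds

Both lower bounds turn a function of two variables into a set function.

**Definition 3. Profile:** *A profile is a continuous function $F:\mathbb R^2\to\mathbb R$ that is linear on each of finitely many cones covering the plane and has the following property. For points $z=(x,y)\le z'$ (coordinatewise) interior to these cones, and each $\partial\in\{\partial_x,\partial_y\}$,*
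$$\begin{aligned}\partial F(z)&\ge\gamma|\partial F(z')|&&\text{if }x+y<0,\\ \partial F(z')&\le\gamma\,\partial F(z)\le0&&\text{if }x+y>0.\end{aligned}\tag{7}$$

Given $\kappa\in[1,2]$ and $n\ge2$, put $k=\lceil n/(1+\kappa)\rceil$ and $h=(1+1/\kappa)/k$. Choose $v\in[0,1]^N$ and a point $z_0$ whose coordinates sum to $-hk$. Define
$$z(S)=z_0+h\,\big(|S|-v(S),\,v(S)\big),\qquad g(S)=F(z(S))-F(z_0),$$
$$f(S)=g(S)+\tau\,\psi(|S|),$$
where $\psi(j)=j$ for $j\le k$ and $\psi(j)=k-(j-k)/n$ for $j>k$.

**Lemma 4.** *If $F$ is a profile and $g(N)\ge0$, then $f\in\mathcal F_\gamma$ for all but finitely many $\tau>0$.*

*Proof.* The coordinates of $z(S)$ sum to $h(|S|-k)$. So the open segment from $z(S)$ to $z(S+e)$ lies below the line $x+y=0$ if $|S|<k$, and above it otherwise. The marginal $g(e\mid S)$ is $h$ times the average of $(1-v_e)\partial_xF+v_e\partial_yF$ on this segment. For $T\supseteq S$, the segment is translated by a non-negative vector. Hence (7) gives
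$$g(e\mid S)\ge\gamma|g(e\mid T)|\quad(|S|<k),\qquad g(e\mid T)\le\gamma g(e\mid S)\le0\quad(|S|\ge k).$$
If a segment lies on a cone boundary, perturb $z_0$ in direction $(1,-1)$ and take a limit.

The function $\psi(|S|)$ satisfies the same inequalities and has nonzero marginals. So $f$ satisfies (1) and (2), strictly increases up to size $k$, and strictly decreases afterwards. It is non-negative because $f(\emptyset)=0$ and $f(N)\ge0$. Finally, $\psi$ is injective on $\{0,\dots,n\}$, so two sets of different sizes have equal values for at most one $\tau$. ∎

We always draw $\tau$ uniformly from $(0,n^{-2})$, independently of everything else, and reveal it to the algorithm. Then $0\le f-g\le1/n$, and Lemma 4 applies almost surely.

Let $H$ be a uniformly random $k$-subset of $N$. Fix a small $\delta>0$, and call $S$ *biased* if $\big||S\cap H|-k|S|/n\big|>\delta n$. By Hoeffding's inequality for sampling without replacement, a fixed set is biased with probability at most $2e^{-2\delta^2n}$.

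For the linear lower bound, let the $v_e$ be independent Gaussians given $H$, with standard deviation $\sigma$. Their means are $1-\delta/2$ on $H$ and $3\delta/2$ elsewhere. Let $\mathcal E$ be the event that every $v_e$ is within $\delta/2$ of its mean. Choose $\sigma=\sigma(\delta)\in(0,1)$ so small that $\Pr[\mathcal E]\ge e^{-\delta^2n/2}$.

**Lemma 5.** *Suppose a deterministic algorithm makes at most $q\le n$ adaptive exact linear measurements of $v$ and outputs $S$. Then*
$$\Pr[S\text{ is biased}\mid\mathcal E]\le2(\delta\sigma)^{-q}e^{-\delta^2n}.$$

*Proof.* By Gram–Schmidt orthogonalization and padding, assume that there are exactly $q$ measurement vectors and that they are orthonormal. Given $H$ and the earlier answers, each answer is Gaussian with variance $\sigma^2$. So, given $H$, the answer vector $\xi$ has density at most $(2\pi\sigma^2)^{-q/2}$.

On $\mathcal E$ we have $\|\xi\|^2\le\|v\|^2\le n$. On this ball the density bound is at most $(\delta\sigma)^{-q}e^{\delta^2n/2}\nu(\xi)$, where $\nu$ is the density of $\mathcal N(0,\delta^{-2}I_q)$. The output is a function $S(\xi)$ of the answers, so
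$$\Pr[S\text{ is biased},\ \mathcal E]\le(\delta\sigma)^{-q}e^{\delta^2n/2}\int\nu(\xi)\Pr_H[S(\xi)\text{ is biased}]\,d\xi\le2(\delta\sigma)^{-q}e^{-3\delta^2n/2}.$$
Divide by $\Pr[\mathcal E]$. ∎

**Theorem 2.** *For every $\gamma\in(0,1]$ and $\epsilon>0$ there is $\eta>0$ such that the following holds for all large $n$. Every randomized algorithm with at most $\eta n$ queries has expected value at most $(r(\gamma)+\epsilon)\,OPT$ on some $f\in\mathcal F_\gamma$.*

*Proof.* Let $\chi(x)=\min\{x,x/\gamma\}$ and
$$F(x,y)=\begin{cases}\gamma\chi(x)-(1+\gamma)\chi(-y),&x+y\le0,\\-\chi(x),&x+y\ge0.\end{cases}$$
The two formulas agree on $x+y=0$. The gradient is $(\gamma\chi'(x),(1+\gamma)\chi'(-y))$ below this line and $(-\chi'(x),0)$ above it. Since $\chi'$ is nonincreasing with values in $[1,1/\gamma]$, condition (7) holds.

Take $\kappa=c$ and $z_0=(-1,-1/c)$, and draw $v$ as above conditioned on $\mathcal E$. Then $v\in[0,1]^N$ and $F(z_0)=-1-(1+\gamma)/c=-c$. For large $n$ we have $k\le n/2$, so
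$$v(N)\ge(1-\delta)k+\delta(n-k)\ge k.$$
The first coordinate of $z(N)$ is therefore at most $-1+h(n-k)\le-1+hck=c$. Thus $g(N)\ge0$, and Lemma 4 applies.

Let $n\ge1/\delta$, and let implicit constants depend on $\gamma$. The point $z(H)$ is within $O(\delta)$ of $(-1,1)$, where $F=1/\gamma$. Hence
$$OPT\ge c+1/\gamma-O(\delta).$$
If $S$ is not biased, then $v(S)=|S|/(1+c)+O(\delta n)$. So $z(S)$ is within $O(\delta)$ of the line $x=cy$, on which $F\le0$. Hence $f(S)\le c+O(\delta)$ and $f(S)/OPT\le r(\gamma)+O(\delta)$.

Fix $\tau$ and the algorithm's random choices. A value query at $S$ can be answered from the single measurement $v(S)$. For $\eta=\delta^2/(2\ln(1/(\delta\sigma)))$, Lemma 5 shows that the output is biased with probability at most $2e^{-\delta^2n/2}$. The expected ratio over the random instance is thus at most $r(\gamma)+O(\delta)+o(1)$. Choose $\delta$ small, and fix an instance on which the expected ratio is at most this average. ∎

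In this construction, querying all singletons reveals $H$. The next profile hides $H$ from subexponentially many queries.

**Theorem 3.** *For every $\gamma\in(0,1]$ and $\epsilon>0$ there is $\eta>0$ such that the following holds for all large $n$. On some $f\in\mathcal F_\gamma$, any given randomized algorithm with at most $e^{\eta n}$ queries has expected value at most*
$$\Big(\frac{\gamma(2-\gamma)}{1+\gamma-\gamma^2}+\epsilon\Big)OPT.$$

*Proof.* Let $\kappa=1+\gamma-\gamma^2$, so that $1\le\kappa\le\min\{2,1/\gamma\}$. Put
$$F(x,y)=\begin{cases}\max\{\kappa(x+y),\ x+\kappa y/\gamma\},&x+y\le0,\\ \max\{-(x+y),\ -x/\gamma-\gamma y\},&x+y\ge0.\end{cases}$$
Both formulas equal $(1/\gamma-\gamma)y^+$ on $x+y=0$. The partial derivatives are positive below this line and negative above it. Everywhere, $|\partial_xF|\in[1,1/\gamma]$. Also $|\partial_yF|$ lies in $[\kappa,\kappa/\gamma]$ below the line and in $[\gamma,1]$ above it. So $F$ is a profile.

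If $x\ge\kappa y$, the first term attains the maximum. Indeed, below the line we then have $y\le0$ and $(\kappa-1)x\ge(\kappa-1)\kappa y\ge(1/\gamma-1)\kappa y$. Above it we have $x\ge|y|\ge\gamma y$.

Take $v=\mathbf 1_H$ and $z_0=(-1+\delta,-1/\kappa-\delta)$. The point $z(S)$ satisfies $x\ge\kappa y$ exactly when
$$|S\cap H|\le\frac{|S|}{1+\kappa}+\frac\delta h.\tag{8}$$
Since $1/h=\Theta(n)$, a fixed set violates (8) with probability $e^{-\Omega(n)}$. For large $n$, both $\emptyset$ and $N$ satisfy it. Hence $F(z_0)=-(1+\kappa)$ and $F(z(N))=-h(n-k)\ge-(1+\kappa)$, so Lemma 4 applies.

On sets satisfying (8), $f$ equals a function of $|S|$ that does not depend on $H$ and is at most $1+\kappa+1/n$. Fix $\tau$ and the algorithm's random choices, and run it on this function. For small $\eta$, a union bound shows that all its queries and its output satisfy (8) with probability $1-o(1)$. In that event its run on $f$ is identical.

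On the other hand, $f(H)\ge1+\kappa+(1-\delta)(1/\gamma-\gamma)$, and
$$\frac{1+\kappa}{1+\kappa+1/\gamma-\gamma}=\frac{\gamma(2-\gamma)}{1+\gamma-\gamma^2}.$$
Choose $\delta$ small and average as before. ∎

## 5 The Batched-Greedy Algorithm

We now show that linearly many queries suffice to exceed $r(\gamma)$. We describe a procedure that makes guesses. The deterministic algorithm tries every sequence of guesses and returns the best output.

Fix an integer $K\ge20$ and let $\delta=1/K$. The procedure keeps sets $X\subseteq Y$ and the undecided set $R=Y\setminus X$. Each $e\in R$ has labels satisfying
$$a_e\ge f(e\mid X')^+\ \text{ for some }X'\subseteq X,\qquad b_e\ge f(e\mid Y'-e)^-\ \text{ for some }Y'\supseteq Y.\tag{9}$$
By (3), among the sets between $X$ and $Y$, deleting $e$ loses at most $a_e/\gamma$ and inserting it loses at most $b_e/\gamma$. The *weight* of $e$ is $w_e=a_e+b_e$.

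*Initialization.* Start with empty bins $B_1,\dots,B_K$. For each $e\in N$ in turn, set $a_e=\max_if(e\mid B_i)^+$. If $a_e>0$, put $e$ into a bin attaining the maximum. Guess $i$ and let $X=B_i$.

Next, start with empty bins $D_1,\dots,D_K$. For each $e\notin X$ in turn, set $b_e=\max_if(e\mid(N\setminus D_i)-e)^-$. If $b_e>0$, put $e$ into a bin attaining the maximum. Guess $i$ and let $Y=N\setminus D_i$.

Round the positive labels up to integer powers of $1+\delta$. Let $\mu$ be the resulting value of $w(R)$, and put $\Delta=\delta^{12}\mu$ and $\Lambda=\delta^7\mu$. A *class* consists of all elements of $R$ with positive labels and a given ratio $b_e/a_e\in[\delta^2,\delta^{-2}]$. There are at most $1+4\log_{1+\delta}K\le K^2$ classes.

*Packing.* To pack a pool of elements at the *front*, start an empty batch $B$ and scan the pool. Move $e$ from the pool to $B$ if
$$f(e\mid X\cup B)\ge a_e/(1+\delta).$$
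As soon as $w(B)\ge\Delta$, set $B$ aside as a *full batch*, and start a new batch and a new scan. The first scan that ends with $w(B)<\Delta$ produces the *short batch*. The remaining pool is the *residue*.

Packing at the *back* uses the test $-f(e\mid(Y\setminus B)-e)\ge b_e/(1+\delta)$ instead. To *apply* a front batch is to add it to $X$, and to apply a back batch is to remove it from $Y$.

**Algorithm 2. Batched-Greedy**

> **Input:** an oracle for $f$ and an integer $K$
>
> 1. Initialize.
> 2. While some class $C$ has $w(C)>\delta^4\mu$:
>    - If some $e\in C$ has $w_e>\Delta$, guess whether to add $e$ to $X$ or remove it from $Y$.
>    - Otherwise run a *phase*. Sort $C$ by increasing $a_e$, and split it into consecutive groups $G_0,\dots,G_K$, each of weight at least $\delta^6\mu$. Guess $j\in\{1,\dots,K\}$. Repeat the following until the batches applied in this phase weigh at least $\Lambda$.
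>      - Guess a side. Pack $G_j\cap R$ at the front, or $G_{j-1}\cap R$ at the back.
>      - If the residue weighs less than $\Lambda$, guess a full batch and apply it.
>      - Otherwise apply the short batch, divide the residue's labels ($a$ at the front, $b$ at the back) by $1+\delta$, and end the phase.
> 3. Return $X\cup\{e\in R:a_e\ge b_e\}$.

The groups exist because $(K+1)(\delta^6+\delta^{12})\le\delta^4$. When the residue from a group $G$ weighs less than $\Lambda$, the full batches together weigh at least
$$w(G)-2\Lambda-\Delta\ge(1-3\delta)\,w(G).\tag{10}$$
Dividing labels preserves (9), because each residue element failed its test at a subset of the short batch.

**Lemma 6.** *Every run has at most $2K^{10}$ phases. All runs together make $2^{\mathrm{poly}(K)}n$ queries.*

*Proof.* Dividing a label of an element in a class lowers its weight by at least $\delta^3w_e/2$. So each phase lowers $w(R)$ by at least $\delta^{10}\mu/2$, and each other iteration lowers it by more than $\delta^{12}\mu$. A phase has at most $K^5+1$ packings, each with at most $K^{12}+1$ scans. Thus a run makes $\mathrm{poly}(K)\,n$ queries and $\mathrm{poly}(K)$ guesses, each among $\mathrm{poly}(K)$ options. ∎

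We compare the loss of the best remaining solution with the gain of a potential. Put
$$M=\max_{X\subseteq W\subseteq Y}f(W),\qquad\Phi=(1+\gamma)f(X)+f(Y).$$

**Lemma 7.** *The guesses in a phase can be chosen so that the values $M',\Phi'$ at its end satisfy*
$$M-M'\le\frac{1+9\delta}{\gamma(2+\gamma)^2}(\Phi'-\Phi)+\frac{5\Delta}\gamma.$$

*Proof.* Use the labels from the start of the phase, and let $W$ attain $M$. Put $q_j=w(G_j\cap W)/w(G_j)$. The $K$ differences $q_{j-1}-q_j$ sum to at most $1$, so we can guess $j$ with $q_{j-1}-q_j\le\delta$. Define
$$\alpha=\frac{1-q_j+\delta}{1-3\delta},\qquad\beta=\frac{q_{j-1}+\delta}{1-3\delta}.$$
Then $(1+\delta)(\alpha+\beta)\le1+9\delta$. Within the class, $a$, $b$ and $w$ are proportional. By (10) and averaging, we can therefore always guess full batches with
$$a(B\setminus W)\le\alpha\,a(B)\ \text{ at the front},\qquad b(B\cap W)\le\beta\,b(B)\ \text{ at the back}.\tag{11}$$

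Choose the sides by a walk that starts at $V=W$. If $V$ is rising, insert an element of $X\setminus V$, and if there is none, guess the front. If $V$ is falling, delete an element of $V\setminus Y$, and if there is none, guess the back. Stop the walk as soon as the phase ends. The walk then uses only elements of full batches.

At the end, $X\setminus V$ and $V\setminus Y$ each lie in a single batch, of weight at most $2\Delta$. Passing to $(V\cup X)\cap Y$ thus loses at most $4\Delta/\gamma$. An unfinished exchange loses at most $\Delta/\gamma$. Summing over the finished exchanges, we obtain
$$M-M'\le\sum\ell+5\Delta/\gamma.\tag{12}$$

Consider a finished exchange that deletes $o\in G_{j-1}$ and inserts a nonempty set $U\subseteq G_j$. The sorting gives $\lambda:=a(U)/a_o\ge1$. By Lemma 2, (3) and (9),
$$a(U)=\lambda a_o\ge\lambda\gamma(1+\gamma)\ell,\qquad b_o=b(U)/\lambda\ge\gamma\ell/\lambda.$$
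The Cauchy–Schwarz inequality and $\lambda\ge1$ yield
$$(\alpha+\beta)\Big(\frac{(1+\gamma)a(U)}\alpha+\frac{b_o}\beta\Big)\ge\gamma\ell\Big((1+\gamma)\sqrt\lambda+\frac1{\sqrt\lambda}\Big)^2\ge\gamma(2+\gamma)^2\ell.$$

By the packing tests and (11),
$$(1+\delta)(\Phi'-\Phi)\ge\sum\Big(\frac{(1+\gamma)a(U)}\alpha+\frac{b_o}\beta\Big).$$
Combining the last two inequalities with (12) proves the lemma. ∎

**Theorem 4.** *Let $\epsilon\in(0,1)$ and $K=\lceil90/\epsilon^2\rceil$. For all $\gamma\in(0,1]$ and $f\in\mathcal F_\gamma$, the best output of Algorithm 2 has value at least $(1-(1+\gamma)^{-2}-\epsilon)\,OPT$. It is found deterministically with $2^{\mathrm{poly}(1/\epsilon)}n$ queries.*

*Proof.* Scale $f$ so that $OPT=1$. Before rounding, the labels $a$ sum to $\sum_if(B_i)\le K$, and the labels $b$ sum to $\sum_i(f(N\setminus D_i)-f(N))\le K$. Hence $\mu\le3K$.

Take $d$ from Lemma 1 for $O$. The bins of each kind are disjoint, so we can guess them with $d(X)\le2\delta$ and $d(N\setminus Y)\le2\delta$. Initially, then, $M\ge1-4\delta/\gamma$.

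When a single element $e$ is guessed, follow a set $W$ attaining $M$. If $e\in W$, then $W-e$ is rising, and so is $X$. If $e\notin W$, then $W$ is falling, and so is $Y-e$. In both cases $M$ is unchanged and $\Phi$ increases. In the phases, follow Lemma 7.

Initially $\Phi\ge0$, and finally $\Phi\le(2+\gamma)M$. By Lemma 6, the additive errors of all phases total at most $10K^{10}\Delta/\gamma\le30\delta/\gamma$. So the final $M$ satisfies
$$M\ge1-\frac{34\delta}\gamma-\frac{(1+9\delta)M}{\gamma(2+\gamma)}.$$
Since $M\le1$, this gives $M\ge1-(1+\gamma)^{-2}-39\delta/\gamma$.

At termination every class weighs at most $\delta^4\mu$. Every undecided element outside the classes has $\min\{a_e,b_e\}\le\delta^2w_e$. Hence
$$\sum_{e\in R}\min\{a_e,b_e\}\le2\delta^2\mu\le6\delta.$$
Turning a set that attains $M$ into the output loses at most $\min\{a_e,b_e\}/\gamma$ per element. The output therefore has value at least $1-(1+\gamma)^{-2}-45\delta/\gamma$.

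If $\gamma\ge\epsilon/2$, the error is at most $\epsilon$. Otherwise the claimed ratio is negative. Lemma 6 gives the query bound. ∎

Since $2+\gamma>c$, we have $1-(1+\gamma)^{-2}>r(\gamma)$. By Theorems 2 and 4, every fixed ratio strictly between these two values has query complexity $\Theta(n)$.

## 6 Discussion

For every fixed $\gamma$, the randomized query complexity on $\mathcal F_\gamma$ jumps from constant to linear at $r(\gamma)$. Algorithm 1 also answers the request of [4] for a parallel algorithm. Our bounds for both algorithms are exponential in a power of $1/\epsilon$, and it would be useful to reduce this dependence.

We have not determined the threshold for polynomially many queries. Theorems 3 and 4 place it in an interval of length
$$\frac{\gamma^3}{(1+\gamma)^2(1+\gamma-\gamma^2)},$$
so it equals $2\gamma-3\gamma^2+O(\gamma^3)$ as $\gamma\to0$. At $\gamma=1$, however, Theorem 3 gives no restriction. The threshold for deterministic algorithms with $o(n)$ queries also remains open.
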